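# The Price of Perception in Task-Oriented Lossy Compression: An Exact Binary Solution and a Logarithmic Law for General Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu, Ma, and Zhang introduced the rate-distortion-perception-classification (RDPC) function and evaluated two of its specializations for binary and scalar Gaussian sources. They concluded that, for these sources, adding a perception constraint to the information bottleneck (IB) costs no rate. This paper determines that cost more generally. Firstly, we solve the full binary RDPC problem for any number of binary symmetric labels. The solution corrects the earlier rate-perception-classification (RPC) formula, which fails for biased sources with noisy labels below an explicit perception threshold. Secondly, we treat arbitrary sources and labels. Perception is free for every atomless source. Over all sources with IB rate at most $r$, the largest cost of a total variation constraint $P$ is

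$$\log M+O(\log\log M),\qquad M=\min\{r,1/P\}.$$

Finally, the lower bound in this law is attained by explicit finitely supported sources, so the cost of perfect perception is unbounded.

## I. Introduction

The information bottleneck [2] asks for the least informative representation of a source $X$ that retains a prescribed amount of information about a label $S$. Rate-distortion-perception (RDP) theory [3] asks for a reconstruction whose distribution is close to that of the source. Wang, Wu, Ma, and Zhang [1] combined these requirements in the RDPC function. They gave formulas for the rate-distortion-classification (RDC) and RPC functions of binary and scalar Gaussian sources. Neither RPC formula depends on the perception level. They left open the problem with all three constraints, and the extension to other sources.

Nguyen, Nguyen, and Bose subsequently studied universal RDC representations [5], the one-shot Bernoulli RDC function [6], and cross-domain compression, including Gaussian formulas with a perception constraint [7]. Formulations based on classification error appear in [8], [9]. On the IB side, an optimal representation may need one more letter than the source has [10], although two letters suffice for a binary source with a finite label [11]. To our knowledge, these works neither determine the binary RDPC function nor bound the cost of perception for general sources.

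**Table I. Comparison with [1].** Here $R_{\rm IB}$ is the IB rate.

| Setting | Result in [1] | This paper |
|---|---|---|
| Binary RDPC | Perception constraint removed | All constraints (Theorem 1) |
| Binary RPC | Stated to equal $R_{\rm IB}$ | Exact value and threshold for equality (Corollary 1) |
| Atomless RPC | Scalar Gaussian source and label | Every source and label (Theorem 2) |
| General RPC | Open | Worst-case cost with sharp leading constant (Theorems 2, 3) |

### A. Motivations

A classification constraint depends only on the information carried by the reconstruction, and a perception constraint depends only on its distribution. It is therefore natural to expect that they never conflict, and [1] reports experiments in which they do not. If this were always so, every RPC problem would reduce to an IB problem. We ask when the reduction is valid and how much rate is lost when it fails.

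### B. Our Contributions

- First, we prove a version of Mrs. Gerber's lemma [4] with a constraint on the reconstruction marginal. It yields the binary RDPC function, which contains [1, Theorem 1] and corrects [1, Theorem 3].
- Second, we prove that perception is free for atomless sources, extending [1, Theorem 4]. For every source it costs at most $\log(R_{\rm IB}+1)+6$ bits. On an infinite alphabet, a total variation tolerance $P>0$ also bounds the cost by $\log(1/P)+\log\ln(25/P)+6$, whatever the rate.
- Finally, we construct sources showing that both leading logarithms are necessary, each with coefficient one.

Section II formulates the problem. Section III treats binary sources, and Section IV treats general sources. Sections V and VI give discussions and conclusions. Complete proofs are in the appendices.

**Notations:** We write $\log$ for the binary logarithm and $\ln$ for the natural logarithm. The binary entropy function is $h$, with inverse $h^{-1}:[0,1]\to[0,\frac12]$. We set $x*y=x(1-y)+y(1-x)$ and $x^+=\max\{x,0\}$. The total variation (TV) distance is $d_{\rm TV}(p,q)=\sup_A|p(A)-q(A)|$. All alphabets are standard Borel spaces.

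## II. Problem Formulation

Let $X\sim p_X$ take values in $\mathcal X$, with labels $S_1,\dots,S_K$. A *representation* is a random variable that is conditionally independent of the labels given $X$. A *reconstruction* $\hat X$ is a representation with values in $\mathcal X$. As in [1], there are three constraints.

*1) Reconstruction constraint:* $\mathbb E[\Delta(X,\hat X)]\le D$, for a distortion function $\Delta$.

*2) Perception constraint:* $d(p_X,p_{\hat X})\le P$, for a divergence satisfying $d(p,p)=0$.

*3) Classification constraints:* $H(S_k|\hat X)\le C_k$ for every $k$.

For $D,P\ge0$, the RDPC function $R(D,P,\mathbf C)$ is the infimum of $I(X;\hat X)$ under these constraints. Differential entropy is used for continuous labels. We assume that $H(S_k)$ and $H(S_k|X)$ are finite.

*Connection with previous work:* With one label $S$ and no distortion constraint, we obtain the RPC function $R(P,C)$ of [1]. It is at least the IB function

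$$R_{\rm IB}(C)=\inf\{I(X;U):S-X-U,\ H(S|U)\le C\},$$

in which the alphabet of $U$ is unrestricted. We call $R(P,C)-R_{\rm IB}(C)$ the *cost of perception*.

**Remark 1.** These functions are the optimal coding rates with common randomness when each letter must meet the constraints. See [12] and [1, Remark 1]. Our proofs concern the information quantities themselves.

## III. Investigating the Binary RDPC Tradeoff

In this section $\mathcal X=\{0,1\}$ and $X\sim\mathrm{Bern}(b)$ with $0<b\le\frac12$. We use Hamming distortion and TV distance.

### A. Rate-distortion-perception-classification Tradeoff

Fix $P\ge0$ and put

$$w_0=(b-P)^+,\qquad \delta_0=\frac{b-w_0}{1-2w_0},\qquad \delta_{\max}=b+w_0(1-2b),$$

with $\delta_0=\frac12$ when $b=\frac12$. For $0\le\theta<\frac12$, define

$$
F_\theta(\delta)=
\begin{cases}
h(\theta*\delta),&0\le\delta\le\delta_0,\\[4pt]
(1-w_0)\,h\!\left(\theta*\dfrac{b+\delta-w_0}{2(1-w_0)}\right)+w_0\,h\!\left(\theta*\dfrac{b-\delta+w_0}{2w_0}\right),&\delta_0<\delta\le\delta_{\max}.
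\end{cases}
$$

This is the conditional entropy of a label with crossover probability $\theta$ under the optimal binary RDP channel of [3]. Appendix A shows that $F_\theta$ is a continuous increasing bijection from $[0,\delta_{\max}]$ to $[h(\theta),h(b*\theta)]$.

**Lemma 1 (Mrs. Gerber's lemma with a marginal constraint).** Let $\hat X$ be binary with $d_{\rm TV}(p_X,p_{\hat X})\le P$, and let $\delta=F_0^{-1}(H(X|\hat X))$. For every $\theta\in[0,\frac12)$ and $N\sim\mathrm{Bern}(\theta)$ independent of $(X,\hat X)$,

$$\Pr(X\ne\hat X)\ge\delta,\qquad H(X\oplus N|\hat X)\ge F_\theta(\delta).$$

For each $\delta\in[0,\delta_{\max}]$, one admissible channel attains all these bounds.

**Theorem 1.** Let $S_k=X\oplus N_k$, where $N_k\sim\mathrm{Bern}(p_k)$ is independent of $X$ and $0\le p_k<\frac12$. The noises may be arbitrarily correlated with one another. The problem is infeasible if $C_k<h(p_k)$ for some $k$. Otherwise,

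$$R(D,P,\mathbf C)=h(b)-F_0(\delta^*),$$

where

$$\delta^*=\min\Big\{D,\ \min_{k}F_{p_k}^{-1}\big(\min\{C_k,h(b*p_k)\}\big)\Big\}.$$

*Proof.* By Lemma 1, at any given rate a single channel minimizes the distortion and all the label entropies. It remains to choose the lowest rate at which this channel is feasible. Both statements are proved in Appendix A. ∎

For $P\ge b$, only the first branch of $F_\theta$ occurs, and we recover [1, Theorem 1]. When the classification constraints are inactive, we recover the binary RDP function of [3].

### B. Rate-perception-classification Relationship

**Corollary 1.** Consider one label with $0<p_1<\frac12$, and let $a=b*p_1$. For $h(p_1)<C<h(a)$, put $c=(h^{-1}(C)-p_1)/(1-2p_1)$. Then $R(P,C)\ge h(b)-h(c)$, with equality if and only if

$$P\ge\frac{c(1-2b)}{1-2c}.\tag{1}$$

Moreover, if $b<\frac12$, then

$$\lim_{C\uparrow h(a)}\frac{R(0,C)}{h(b)-h(c)}
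=\frac{a(1-a)\log\frac{1-a}{a}}{(1-2p_1)\,b(1-b)\log\frac{1-b}{b}}.\tag{2}$$

*Proof.* See Appendix B. ∎

The value $h(b)-h(c)$ is $R_{\rm IB}(C)$, by [4]. Theorem 3 of [1] asserts this value for every $P$. Its achievability proof uses the implication that $H(S|\hat X)=C$ gives $H(X|\hat X)=h(c)$. That implication needs $H(X|\hat X=\hat x)$ to be constant in $\hat x$, which fails for the channel chosen there when $b<\frac12$. The discrepancy can be an arbitrarily large factor, since (2) diverges as $b\to0$ with $p_1$ fixed.

**Example 1.** Take $b=\frac14$, $p_1=\frac1{10}$, $P=0$, and $C=\frac34h(\frac7{30})+\frac14$. Then $\delta^*=\frac14$, and

$$R(0,C)=h(\tfrac14)-\tfrac34h(\tfrac16)-\tfrac14\approx0.0738,\qquad R_{\rm IB}(C)\approx0.0710.$$

## IV. The Role of Source Atoms in the Tradeoff

Each reconstruction symbol carries one posterior distribution of $X$. Under perfect perception, the probability of that symbol is prescribed. These probabilities need not fit the weights of the posteriors in an optimal IB representation. We now quantify this obstruction for an arbitrary source and an arbitrary, possibly vector-valued, label.

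### A. Upper Bounds for General Sources

**Theorem 2.** Suppose that $R_{\rm IB}(C)<\infty$.

(a) If $p_X$ has no atoms, then $R(P,C)=R_{\rm IB}(C)$ for every divergence and every $P\ge0$.

(b) For every source, every divergence, and every $P\ge0$,

$$R(P,C)\le R_{\rm IB}(C)+\log\big(R_{\rm IB}(C)+1\big)+6.$$

(c) Suppose that $\mathcal X$ is infinite, although $p_X$ may have finite support. For TV distance and $0<P\le1$,

$$R(P,C)\le R_{\rm IB}(C)+\log\frac1P+\log\ln\frac{25}{P}+6.$$

*Proof.* Part (a) follows by an invertible recoding. For (b), we make an IB representation deterministic without increasing the label entropy, and then sample from its posterior. For (c), we divide the source into $O(1/P)$ classes. Classes with comparable atoms are recoded by doubly stochastic matrices, and classes with widely varying atoms are recoded using much smaller atoms. See Appendix C. ∎

All three parts meet the original classification constraint, with no slack in $C$.

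### B. A Matching Lower Bound

**Theorem 3.** Let $s\ge1$ be an integer and $t=\lceil\log(s+1)\rceil$. There are a finitely supported pair $(X,S)$ and a level $C$ such that $R_{\rm IB}(C)\le4t\,2^s$ and, for TV distance,

$$R(P,C)\ge R_{\rm IB}(C)+s-3t-6\qquad\text{for all }0\le P\le2^{-s}.$$

This holds for every alphabet $\mathcal X$ containing the support of $X$.

*Proof.* The source is a collection of random strings, some of which are erased. Its atoms have $2^s$ different sizes, one for each erasure pattern. An IB representation can hide the pattern by filling in the missing strings. A reconstruction satisfying both constraints must reveal almost all of the pattern. See Appendix D. ∎

Let $\Gamma(r,P)$ be the supremum of $R(P,C)-R_{\rm IB}(C)$ under TV distance. The supremum is over all sources on infinite alphabets, all labels, and all $C$ with $R_{\rm IB}(C)\le r$.

**Corollary 2 (Logarithmic law).** Let $M=\min\{r,1/P\}$, where $1/0=\infty$. As $M\to\infty$,

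$$\Gamma(r,P)=\log M+O(\log\log M),$$

with an absolute implied constant.

*Proof.* Theorem 2(b) and (c) give the upper bound. For the lower bound, put $\bar t=\lceil\log(1+\log M)\rceil$ and apply Theorem 3 with $s=\lfloor\log(M/(4\bar t))\rfloor$. For large $M$ we have $s\ge1$, $t\le\bar t$, $4t2^s\le r$, and $P\le2^{-s}$. Hence $\Gamma(r,P)\ge\log M-\log(4\bar t)-3\bar t-7$. ∎

**Remark 2.** At $P=0$, the law reads $\log r+O(\log\log r)$. In this form it holds for every divergence that vanishes exactly on equal distributions, including KL and Wasserstein divergences. It also holds when the supremum is restricted to finite alphabets.

## V. Discussions

*1) Letter constraints and block constraints.* Apply Theorem 2(b) to $n$ independent copies of $(X,S)$, with the block constraint $H(S^n|\hat X^n)\le nC$. Perfect perception of the whole block is then possible with mutual information at most $nR_{\rm IB}(C)+\log(nR_{\rm IB}(C)+1)+6$. Thus the per-letter gap in Corollary 1 depends on each label being inferred from its own reconstructed letter.

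*2) Scope of the general bounds.* Section IV imposes no distortion constraint, and its reconstructions need not be close to $X$. Theorem 2(c) uses spare symbols of small total probability. We have not proved that part for a finite reconstruction alphabet equal to the support of $X$.

*3) The second-order term.* We do not know whether the $O(\log\log M)$ term in Corollary 2 can be replaced by a constant.

## VI. Conclusions

We determined the binary RDPC function for symmetric labels and found the exact region in which perception and classification conflict. For general sources, such a conflict requires atoms. Its worst-case cost is, to leading order, the logarithm of the smaller of the IB rate and the inverse TV tolerance.

## Appendix A. Proof of Lemma 1 and Theorem 1

### A. Preliminaries

We work with posteriors, as in [13]. Fix $\theta\in[0,\frac12)$ and let $g(x)=h(x*\theta)$. If a binary $\hat X$ is not independent of $X$, then $V=\Pr(X=1|\hat X)$ has mean $b$ and takes two values $u<b<v$. Moreover,

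$$H(X|\hat X)=\mathbb Eh(V),\qquad H(X\oplus N|\hat X)=\mathbb Eg(V).$$

We use three facts.

**(F1)** Suppose two random variables each take two values and have the same mean, and the values of the first enclose those of the second. Then every convex function has at least as large an expectation under the first. The inequality is strict if the function is strictly convex and the laws differ. This follows by comparison with the chord through the outer pair.

**(F2)** The weight $w=\Pr(V=v)=(b-u)/(v-u)$ is strictly decreasing in both $u$ and $v$.

**(F3)** We have $g=\phi\circ h$, where $\phi(\eta)=h(\theta*h^{-1}(\eta))$ is increasing and convex [4]. It is strictly convex when $\theta>0$.

To check the convexity statements, compute

$$\rho(x):=\frac{g''(x)}{h''(x)}=\frac{(1-2\theta)^2x(1-x)}{\theta(1-\theta)+(1-2\theta)^2x(1-x)}.\tag{3}$$

This is nondecreasing on $(0,\frac12]$, and strictly increasing when $\theta>0$. Since $g'(\frac12)=h'(\frac12)=0$, the derivative $\phi'(h(x))=g'(x)/h'(x)$ is the average of $\rho$ over $[x,\frac12]$ with weight $|h''|$. It therefore has the same monotonicity.

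### B. Achievability

For $0\le\delta<\delta_{\max}$, define $\hat X_\delta$ by

$$\Pr(\hat X_\delta=1)=q_\delta=\max\Big\{w_0,\frac{b-\delta}{1-2\delta}\Big\},$$

with posteriors at outputs $0$ and $1$ given respectively by

$$u_\delta=\frac{b+\delta-q_\delta}{2(1-q_\delta)},\qquad v_\delta=\frac{b-\delta+q_\delta}{2q_\delta}.$$

For $\delta\le\delta_0$, these are $(u_\delta,v_\delta)=(\delta,1-\delta)$. For $\delta>\delta_0$, we have $q_\delta=w_0$. Hence $u_\delta$ increases strictly from $0$ toward $b$, and $v_\delta$ decreases strictly from $1$. Direct substitution gives

$$(1-q_\delta)u_\delta+q_\delta v_\delta=b,\qquad (1-q_\delta)u_\delta+q_\delta(1-v_\delta)=\delta.\tag{4}$$

So the channel is well defined and has distortion $\delta$. It meets the perception constraint because $w_0\le q_\delta\le b$. At $\delta_{\max}$, take an independent $\mathrm{Bern}(w_0)$ output, whose distortion is $\delta_{\max}$.

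The posterior $V_\delta$ of this channel satisfies $\mathbb Eg(V_\delta)=F_\theta(\delta)$ for every $\theta$. Continuity and the endpoint values of $F_\theta$ follow from its formula, and strict monotonicity follows from (F1).

### C. Converse

Let $q=\Pr(\hat X=1)$. The perception constraint and $b\le\frac12$ imply $q\ge w_0$ and $1-q\ge w_0$.

If $\hat X$ is independent of $X$, then $\delta=\delta_{\max}$. The entropy bound is an equality, and the distortion is $b+q(1-2b)\ge\delta_{\max}$.

Otherwise $\delta<\delta_{\max}$, $w\ge w_0$, and $\mathbb Eh(V)=\mathbb Eh(V_\delta)$. If output $1$ has posterior $u$, the distortion is $b+q(1-2u)\ge\delta_{\max}$. If it has posterior $v$, the distortion is

$$e(V)=(1-w)u+w(1-v)=b+w(1-2v).$$

It therefore suffices to prove

$$e(V)\ge e(V_\delta)=\delta,\qquad \mathbb Eg(V)\ge\mathbb Eg(V_\delta).\tag{5}$$

Note that $e(V)\ge\mathbb Eh^{-1}(h(V))$, with equality when $v\ge\frac12$.

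If $\delta\le\delta_0$, then $h(V_\delta)=h(\delta)$ is constant. Jensen's inequality for the convex functions $h^{-1}$ and $\phi$ gives (5).

Now let $\delta>\delta_0$. Then $w_0>(b-\delta)/(1-2\delta)$, so $1-v_\delta>\delta$. By (4), $u_\delta<\delta$. Thus $u_\delta<\min\{v_\delta,1-v_\delta\}$, and

$$h(u_\delta)<h(v_\delta).\tag{6}$$

We may assume that $V$ and $V_\delta$ have different laws. By (F1) applied to $-h$, neither pair of values encloses the other. Since $w\ge w_0=q_\delta$, (F2) then forces $u<u_\delta$ and $v<v_\delta$.

*Case 1: $v\ge\frac12$.* Here $h(u)<h(u_\delta)<h(v_\delta)<h(v)$. Apply (F1) to $h(V)$ and $h(V_\delta)$, using $h^{-1}$ and $\phi$. This gives (5).

*Case 2: $v_\delta\le\frac12$.* We have $w(1-2v)\ge q_\delta(1-2v_\delta)$, which is the first inequality in (5). For the second, we use a sign-change argument of Karlin–Novikoff type [14]. Put

$$\Psi(x)=\mathbb E(V-x)^+-\mathbb E(V_\delta-x)^+.$$

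This function vanishes outside $(u,v_\delta)$. It is positive on $(u,u_\delta]$, affine on $[u_\delta,v]$, and negative on $[v,v_\delta)$. It therefore changes sign once, at some $x_0$.

Taylor's formula gives $\mathbb Ef(V)-\mathbb Ef(V_\delta)=\int f''\Psi$ for $f=h,g$. The integrals converge even when $u=0$, since $\Psi(x)=O(x)$. As $\int h''\Psi=0$, the monotonicity of (3) yields

$$\mathbb Eg(V)-\mathbb Eg(V_\delta)=\int\big(\rho(x)-\rho(x_0)\big)h''(x)\Psi(x)\,dx\ge0.$$

*Case 3: $v<\frac12<v_\delta$.* By (F1), the mean-$b$ law on $\{u,\frac12\}$ has a smaller expectation of $h$ than $V$. The one on $\{u_\delta,\frac12\}$ has a larger expectation than $V_\delta$. By continuity, there is $u'\in(u,u_\delta)$ such that the mean-$b$ variable $V'$ on $\{u',\frac12\}$ satisfies $\mathbb Eh(V')=\mathbb Eh(V)$.

The argument of Case 1 compares $V'$ with $V_\delta$. The argument of Case 2 compares $V$ with $V'$, whose weights are ordered by (F2). Together they give (5). This proves Lemma 1.

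For Theorem 1, infeasibility follows from $H(S_k|\hat X)\ge H(S_k|X)=h(p_k)$. For any feasible $\hat X$, the parameter $\delta$ in Lemma 1 satisfies $\delta\le D$ and $F_{p_k}(\delta)\le C_k$ for all $k$. Hence $\delta\le\delta^*$ and $I(X;\hat X)\ge h(b)-F_0(\delta^*)$. The channel $\hat X_{\delta^*}$ is feasible and attains this value. ∎

## Appendix B. Proof of Corollary 1

Use $\theta=p_1$ in Appendix A. We have $0<c<b$, and (1) is equivalent to $c\le\delta_0$. When it holds, $\delta^*=c$ and the rate is $h(b)-h(c)$.

Otherwise $\delta_0<\delta^*<\delta_{\max}$. By (6), $h(V_{\delta^*})$ is not constant. Strict convexity gives

$$\phi(F_0(\delta^*))<F_{p_1}(\delta^*)=C=\phi(h(c)).$$

Thus $F_0(\delta^*)<h(c)$, and the rate is strictly larger.

Now take $P=0$ and $b<\frac12$, and let $C\uparrow h(a)$. Both values of $V_{\delta^*}$ tend to $b$. Second-order expansions of $h$ and $g$ about $b$ give

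$$\frac{R(0,C)}{h(a)-C}=\frac{h(b)-\mathbb Eh(V_{\delta^*})}{g(b)-\mathbb Eg(V_{\delta^*})}\longrightarrow\frac1{\rho(b)}.$$

Also $c\uparrow b$, so $(h(b)-h(c))/(h(a)-C)\to h'(b)/g'(b)$. Dividing the two limits proves (2). ∎

## Appendix C. Proof of Theorem 2

Write $p=p_X$. For a representation $Y$, call $I(X;Y)$ its *rate* and define its *loss* by

$$L(Y)=I(S;X|Y)=H(S|Y)-H(S|X).$$

Processing $Y$ cannot decrease the loss. For any kernel $Q$ from values of $Y$ to label distributions,

$$L(Y)\le\mathbb E\,d_{\rm KL}(p_{S|X}\|Q_Y),\tag{7}$$

with equality for $Q_Y=p_{S|Y}$.

If $X$ takes $n$ values, any representation can be replaced by one with at most $n+2$ values and the same rate and loss. This follows from Carathéodory's theorem applied to the vectors $(p_{X|Y=y},H(X|Y=y),I(S;X|Y=y))$, which lie in an affine space of dimension $n+1$.

Fix an IB-feasible $U$ with $I:=I(X;U)<\infty$. In each part we construct a reconstruction with loss at most $L(U)$. Letting $I\downarrow R_{\rm IB}(C)$ then proves the theorem.

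### A. Atomless Sources

Any two atomless standard Borel probability spaces admit a measure-preserving Borel isomorphism [15, Theorem 17.41]. Let $\xi$ be uniform on $[0,1]$ and independent of $(S,X,U)$. Then $(U,\xi)$ has an atomless law, so some Borel isomorphism $\Phi$ gives $\hat X=\Phi(U,\xi)\sim p$. This reconstruction has the same rate and loss as $U$, proving (a).

### B. Perfect Perception

**Lemma 2.** There is a discrete function $T$ of $X$ with

$$L(T)\le L(U),\qquad H(T)\le I+\log(I+1)+6.$$

*Proof.* The strong functional representation lemma [16, Theorem 1] provides $Z$ independent of $X$, and a function $f$, such that $U=f(X,Z)$ and

$$H(U|Z)\le I+\log(I+1)+4.$$

Generate $S$ from $X$ independently of $Z$. Then $L(U,Z)\le L(U)$.

We first reduce to two quantizers, as in the lossy coding application in [16]. The pair $(H(U|Z),L(U,Z))$ is the mean over $z$ of $(H(f(X,z)),L(f(X,z)))$. It therefore lies in the convex hull of three such pairs, and some point on an edge of that hull is no larger in either coordinate. Hence there are discrete functions $f_0,f_1$ and $\lambda\in[0,1]$ whose average entropy and average loss, with weights $1-\lambda$ and $\lambda$, are at most $H(U|Z)$ and $L(U)$.

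Define

$$\alpha_i(x)=-\log\Pr\big(f_i(X)=f_i(x)\big),\qquad
\beta_i(x)=d_{\rm KL}\big(p_{S|X=x}\,\|\,p_{S|f_i(X)=f_i(x)}\big).$$

These functions are nonnegative and integrable, with means $H(f_i(X))$ and $L(f_i(X))$.

We remove the remaining randomization by Lindenstrauss's extreme-point argument [17]. Consider all $\varphi\in L^\infty(p)$ satisfying $0\le\varphi\le1$ and

$$\mathbb E[(\varphi-\lambda)(\alpha_1-\alpha_0)]=\mathbb E[(\varphi-\lambda)(\beta_1-\beta_0)]=0.$$

This set is nonempty, convex, and weak-star compact, so it has an extreme point $\varphi$.

The set $E=\{0<\varphi<1\}$ cannot contain three disjoint sets of positive probability. If it did, we could shrink them so that $\varphi$ is bounded away from $0$ and $1$ on each. A nonzero linear combination of their indicators would be orthogonal to both differences above. Adding and subtracting a small multiple of it would contradict extremality. Thus, up to a null set, $E$ contains at most two points.

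Let $T$ reveal $X$ on $E$, and let $T=(\varphi(X),f_{\varphi(X)}(X))$ elsewhere. Assign weight $\frac14$ to each point of $E$, and weight $\frac14\Pr(f_i(X)=v)$ to the value $(i,v)$. These weights sum to at most one, so

$$H(T)\le2+\mathbb E[(1-\varphi)\alpha_0+\varphi\alpha_1]\le2+H(U|Z).$$

In (7), use $Q_x=p_{S|X=x}$ on $E$ and $Q_{(i,v)}=p_{S|f_i(X)=v}$ elsewhere. This gives

$$L(T)\le\mathbb E[(1-\varphi)\beta_0+\varphi\beta_1]\le L(U).\qquad∎$$

Now draw $\hat X$ from $p_{X|T}$, independently of $(X,S)$ given $T$. This is the posterior sampling used in [3]. We have $\hat X\sim p$ and $T(\hat X)=T(X)$ almost surely. Therefore $I(X;\hat X)=H(T)$ and $L(\hat X)=L(T)$, proving (b).

### C. Sources with Comparable Atoms

The next lemma uses one channel sample per input letter, hidden by a random permutation. Rowan, Phan, and Khisti use such a codebook for channel simulation [18]. We combine it with the decomposition of a distribution into uniform layers, which also underlies Li's layered entropy [19].

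**Lemma 3.** Suppose that $X$ takes finitely many values and $\max p/\min p\le\kappa$ on its support. There are a finite-valued $Z$, independent of $(X,S)$, and a variable $Y$ generated from $(X,Z)$, such that $p_{Y|Z=z}=p$ for every $z$ and

$$L(Y,Z)\le L(U),\qquad I(X;Y|Z)\le I(X;U)+\log(1+\ln\kappa)+\log e.$$

*Proof.* We may assume that $U$ is finite-valued. Given $X=x$, draw $\tau$ uniformly from $(0,p(x))$, independently of $(S,U)$. Given $\tau$, the source is uniform on $A_\tau=\{x:p(x)>\tau\}$.

The largest of the conditional densities of $\tau$ is at most $1/\min p$ on $(0,\min p)$, and at most $1/\tau$ on $[\min p,\max p)$. Its integral is thus at most $1+\ln\kappa$. Using its normalization as a reference density gives

$$I(X;\tau)\le\log(1+\ln\kappa).\tag{8}$$

Let $Z=(Z_x)_x$ have independent entries $Z_x\sim p_{U|X=x}$, independently of $(S,X,\tau)$. For a set $A$ and an array $z$, define a law on permutations $\sigma$ of $A$, and a matrix, by

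$$\mu_z(\sigma)\propto\prod_{y\in A}p_{U|X}(z_y|\sigma(y)),\qquad W_z(x,y)=\mu_z\{\sigma:\sigma(y)=x\}.$$

For $z=Z$, the identity has positive weight almost surely, so these are well defined. The matrix $W_z$ is doubly stochastic. Draw $Y$ from $W_Z(X,\cdot)$, using $A=A_\tau$. Given $(\tau,Z)$, the output is uniform on $A_\tau$. Hence $p_{Y|Z}=p$.

Now condition on a value of $\tau$, and write $A=A_\tau$ and $n=|A|$. Let $\Sigma$ be an independent uniform permutation of $A$, and put $Z'_y=Z_{\Sigma(y)}$ for $y\in A$. The posterior law of $\Sigma$ given $Z'=z$ is $\mu_z$. Let $Y'$ be independent and uniform on $A$, and put $X'=\Sigma(Y')$. Given $Z'=z$, the pair $(X',Y')$ has law $W_z/n$.

Permuting the entries of $z$ permutes the columns of $W_z$ in the same way. Therefore both

$$\sum_yW_z(x,y)\mathbf 1\{z_y=u\}\qquad\text{and}\qquad-\sum_{x,y}W_z(x,y)\log W_z(x,y)$$

are unchanged when $Z$ is replaced by $Z'$.

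The first invariance shows that $(X,Z_Y)$ has the law of $(X',Z'_{Y'})=(X',Z_{X'})$. Since $X'$ is independent of $Z$, the channel from $X$ to $Z_Y$ is exactly $p_{U|X}$. This holds for every $\tau$. As $Z_Y$ is a function of $(Y,Z)$, we obtain $L(Y,Z)\le L(U)$.

Let $I_A$ be the mutual information of $p_{U|X}$ with input uniform on $A$. The channel from $(\Sigma(y))_y$ to $Z'$ is memoryless, so $I(\Sigma;Z')\le nI_A$. Still conditioning on $\tau$, the second invariance gives

$$
\begin{aligned}
H(X|Y,Z)&=\frac1n\sum_{y\in A}H(\Sigma(y)|Z')\ \ge\ \frac1nH(\Sigma|Z')\\
&\ge\frac{\log n!}{n}-I_A\ \ge\ \log n-I_A-\log e.
\end{aligned}
$$

Averaging over $\tau$ yields $H(X|Y,Z,\tau)\ge H(X|U,\tau)-\log e$. Consequently,

$$I(X;Y|Z)\le I(X;U,\tau)+\log e\le I(X;U)+I(X;\tau)+\log e.$$

The last step uses the conditional independence of $U$ and $\tau$ given $X$. Now apply (8). ∎

### D. Positive Perception Tolerance

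Set $\epsilon=P/9$. We temporarily add a countable set of *spare symbols* to $\mathcal X$.

*Step 1: Partition the source.* List the atoms in nonincreasing order of probability. Retain finitely many, leaving a *tail* of arbitrarily small probability $\mu$. Cut the retained list into consecutive blocks, closing each block as soon as its probability reaches $\epsilon$. There are at most $1/\epsilon+1$ blocks. Each is a singleton or has probability at most $2\epsilon$.

The *head* of a block consists of its atoms with probability at least $\epsilon$ times that of its largest atom. The remaining atoms form its *body*. A singleton block has an empty body.

The heads, the bodies, the tail, and the set of non-atoms form at most $2/\epsilon+4$ classes. Discard classes of probability zero. Let $G$ be the class of $X$, with probabilities $\pi_g$. Let $I_g$ and $L_g$ be the rate and loss of $U$ conditioned on $G=g$. Since $G$ is a function of $X$,

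$$\sum_g\pi_gI_g\le I,\qquad\sum_g\pi_gL_g\le L(U).$$

We build an output $Y$ that uses disjoint sets of symbols for different classes. Its loss is then the average conditional loss. Its rate is $H(G)$ plus the average conditional rate.

*Step 2: The non-atoms and the tail.* Apply the construction in (a) within the non-atomic class, and the construction in (b) within the tail. Both reproduce the conditional source law without increasing the loss. The additional average rate is at most

$$\eta(\mu)=\mu\big(\log(I/\mu+1)+6\big),$$

where $\eta(0)=0$. This tends to zero with $\mu$.

*Step 3: The heads.* For a singleton head, output its only symbol. For each other head, Lemma 3 with $\kappa=1/\epsilon$ gives a finite mixture of channels, each of which preserves the conditional source law. The mixture has average loss at most $L_g$ and average rate at most

$$I_g+\log\big(e(1+\ln(1/\epsilon))\big).$$

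Regard all the mixture weights as variables in one linear program. Minimize the total average rate, while keeping the total average loss fixed and requiring the weights of each head to sum to one. With $k$ such heads there are $k+1$ equality constraints. An optimal basic solution therefore has at most $k+1$ positive weights.

Thus all heads except possibly one use a single channel and reproduce their source law exactly. For the exceptional head, record the channel index and its output in a spare symbol. This realizes the average rate and loss of its mixture. That head has probability at most $2\epsilon$.

*Step 4: The bodies.* Let $B_1,B_2,\dots$ be the nonempty bodies in order, with $n_j=|B_j|$. On $B_j$, replace $U$ by a representation $U_j$ with at most $n_j+2$ values and the same conditional rate and loss.

Starting at zero, lay out all body atoms in order as adjacent half-open intervals of lengths $p(x)$. Body $B_j$ occupies an interval $J_j$ of length at most $2\epsilon$. Partition the shifted interval $J_j+2\epsilon$ into half-open *cells* of lengths $\Pr(X\in B_j,U_j=u)$.

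Call an atom *good* if its interval lies inside one cell. Given $(j,U_j)$, draw a uniform point in the corresponding cell. If it falls in the interval of a good atom, output that atom. Otherwise, output a spare symbol assigned to the cell.

This output is generated from $(j,U_j)$ and determines it. It therefore preserves the conditional rate and loss. Every good atom $x$ is output with probability exactly $p(x)$.

If a body atom is not good, its interval either lies in $[0,2\epsilon)$ or has a cell endpoint in its interior. Atoms of the first kind have total probability at most $2\epsilon$.

For the second kind, the cells of $B_j$ have at most $n_j+3\le4n_j$ endpoints. All of them lie at or beyond the right end of $J_j$. An atom cut by one of them therefore belongs to a later body, and has probability at most

$$\epsilon\min_{x\in B_j}p(x)\le\frac{\epsilon\,p(B_j)}{n_j}.$$

These atoms have total probability at most $4\epsilon\sum_jp(B_j)\le4\epsilon$.

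*Step 5: Remove the spare symbols.* On $\mathcal X$, the law of $Y$ agrees with $p$ outside a set of $p$-probability at most $2\epsilon+2\epsilon+4\epsilon$. Since $\mathcal X$ is infinite, it contains a countably infinite set $F$ with $p(F)\le\epsilon$. Map $F$ together with the spare symbols bijectively onto $F$, and fix all other points.

The resulting reconstruction $\hat X$ has the same rate and loss as $Y$. Its law agrees with $p$ outside a set of $p$-probability at most $9\epsilon$. Hence $d_{\rm TV}(p,p_{\hat X})\le P$.

We have shown that $L(\hat X)\le L(U)$ and

$$I(X;\hat X)\le I+\log\Big(\frac{18}P+4\Big)+\log\Big(e\big(1+\ln\tfrac9P\big)\Big)+\eta(\mu).$$

Finally, $18/P+4\le22/P$, $22e<64$, and $9e<25$. Taking $\mu$ sufficiently small proves (c). ∎

## Appendix D. Proof of Theorem 3

### A. The Source and the Label

Let $m=2^s$. Set

$$N_i=2^{2^{i-1}}\quad(i<t),\qquad N_t=2^{\,s+1-2^{t-1}}.$$

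Since $2^{t-1}\le s\le2^t-1$, these integers satisfy

$$\prod_{i=1}^tN_i=m,\qquad 2\le N_i\le2\prod_{k<i}N_k.$$

Put $\omega_i=\prod_{k>i}N_k$ and $N=\sum_iN_i$.

There are $N$ positions $(i,j)$, with $1\le i\le t$ and $0\le j<N_i$. Position $(i,j)$ holds an independent uniform binary string $U_{ij}$ of length $4j\omega_i$. Empty strings are allowed. Let $U$ be the collection of all the strings. Its total length is

$$n=2\sum_i\omega_iN_i(N_i-1)\le2m\sum_i\frac{N_i}{\prod_{k<i}N_k}\le4mt.$$

Independently of $U$, choose independent uniform digits $E_i\in\{0,\dots,N_i-1\}$, and erase the $t$ positions $(i,E_i)$. By mixed-radix expansion, $\Lambda=\sum_iE_i\omega_i$ is uniform on $\{0,\dots,m-1\}$ and determines the erased positions. Exactly $4\Lambda$ bits are erased.

The source $X$ consists of $\Lambda$ and the unerased strings. Writing $\ell(x)$ for the value of $\Lambda$ recorded in $x$, its probability mass function is

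$$p(x)=m^{-1}2^{-n+4\ell(x)}.\tag{9}$$

Given $(X,U)$, choose $J$ uniformly among the $N-t$ unerased positions. Define

$$S=(J,U_J),\qquad C=\log N.$$

### B. Achievability without Perception

The chain $S-X-U$ holds, and $J$ is independent of $U$. Therefore $H(S|U)=H(J)\le C$. Also $H(X|U)=H(\Lambda)=s$. It follows that

$$R_{\rm IB}(C)\le I(X;U)=H(X)-s\le H(U)=n\le4t2^s.\tag{10}$$

### C. Converse with Perception

Let $Y$ be any reconstruction with $H(S|Y)\le C$, whose law $q$ satisfies $d_{\rm TV}(p,q)\le P\le1/m$.

*The classification constraint.* Given $\Lambda$, the position $J$ is uniform over the unerased positions and independent of $(X,Y)$. Subadditivity of entropy over those positions gives

$$\log N\ge H(S|Y,\Lambda)=\log(N-t)+H(U_J|J,Y,\Lambda)\ge\log(N-t)+\frac{H(X|Y,\Lambda)}{N-t}.$$

Consequently,

$$H(X|Y,\Lambda)\le(N-t)\log\frac N{N-t}\le t\log e.\tag{11}$$

*The perception constraint.* We compare atom sizes, in the manner of information-spectrum converses for minimum entropy coupling [20]. Extend $\ell$ by zero outside the support of $p$.

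Suppose $y$ is in that support and $\Pr(X=x,Y=y)>0$. Since $p_{X|Y}(x|y)\le p(x)/q(y)$, equation (9) gives

$$4\big(\ell(y)-\ell(x)\big)^+\le\log\frac1{p_{X|Y}(x|y)}+\Big(\log\frac{p(y)}{q(y)}\Big)^+.$$

Outside the support, the left side is zero. Take expectations and use $q\ln(p/q)\le p-q$ to obtain

$$4\,\mathbb E(\ell(Y)-\Lambda)^+\le H(X|Y)+P\log e.$$

The TV constraint also gives $|\mathbb E\ell(Y)-\mathbb E\Lambda|\le(m-1)P$. Since $|z|=2z^+-z$ and $\frac12\log e<1$,

$$\mathbb E|\ell(Y)-\Lambda|\le\tfrac12H(X|Y)+mP\le\tfrac12H(X|Y)+1.$$

Every integer-valued variable $W$ satisfies $H(W)\le\log3+\mathbb E|W|$, by comparison with the distribution $2^{-|j|}/3$ on the integers. Hence

$$H(\Lambda|Y)\le H(\Lambda-\ell(Y))\le\log6+\tfrac12H(X|Y).\tag{12}$$

*Combining the constraints.* Since $H(X|Y)=H(\Lambda|Y)+H(X|Y,\Lambda)$, inequalities (11) and (12) imply

$$H(X|Y)\le2t\log e+2\log6\le3t+6.$$

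Thus $R(P,C)\ge H(X)-3t-6$. Comparing with (10) proves the theorem. ∎
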